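# Gaussian Differential Privacy under Composition, without the Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Dong, Roth and Su says that a composition of many private mechanisms is close to Gaussian differential privacy (GDP). Its error is additive, so it certifies no GDP guarantee, and the parameter it suggests can be too small by an arbitrary factor. We determine the best valid parameter. For arbitrary trade-off functions $f_1,\dots,f_n$, the least $\mu$ such that $f=f_1\otimes\cdots\otimes f_n\ge G_\mu$ satisfies
$$v(f)\le\mu^2\le v(f)+C_0\max_i v(f_i).$$
Here $v$ is an explicit supremum of normalized Rényi divergences and $C_0$ is a universal constant. The factors need not be symmetric, identical, bounded or small. For $n$ identical factors this determines $\mu$ to relative error $O(1/n)$, and that order is optimal. We also prove a two-sided central limit theorem whose error lies entirely in the Gaussian parameter and which remains informative for exponentially small $\delta$.

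## 1 Introduction

A private data analysis usually consists of many steps, each revealing a little about the data. Its privacy guarantee has to cover all the steps together, and ideally it is a single interpretable number. Dong, Roth and Su [DRS19] proposed such a number in terms of hypothesis testing. For distributions $P$ and $Q$, the *trade-off function* $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$.

**Definition 1.1** ([DRS19]). A mechanism is $f$-DP if its output distributions on any two neighboring datasets have trade-off function at least $f$. It is $\mu$-GDP if it is $G_\mu$-DP, where $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$.

The composition of $f_i$-DP mechanisms is $f$-DP for the tensor product $f=f_1\otimes\cdots\otimes f_n$, which is the trade-off function of the corresponding product distributions [DRS19, Theorem 3.2]. The main result of [DRS19] is a central limit theorem for this product. For symmetric factors with finite third moments, their Theorem 3.4 gives explicit $\mu$ and $\gamma$ with
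$$G_\mu(\alpha+\gamma)-\gamma\le f(\alpha)\le G_\mu(\alpha-\gamma)+\gamma. \tag{1}$$
Typically $\gamma$ has order $n^{-1/2}$. They improve this to $1/n$ for identical pure DP factors.

The lower bound in (1) yields no $(\varepsilon,\delta)$-DP guarantee with $\delta<\gamma$. Moreover, the composition may be far from $\mu$-GDP even as $\gamma\to0$ (Section 4.2). Gomez et al. [GKK+25] stress the difference between an approximate and a valid GDP parameter, and compute the latter numerically.

Later work refines (1) by Edgeworth expansions [ZDLS20, WGZ+22], identifies the non-Gaussian limits [PMK25], and allows fully adaptive composition [TKRH26]. Saddle-point accounting [AGA+23] approximates $\delta$ at a given $\varepsilon$. These results do not give an inequality $f\ge G_\mu$ on all of $[0,1]$.

One can obtain such an inequality by converting each step to GDP and then composing. Sharp one-step conversions are known from pure DP [LSKJ22] and from concentrated and bounded-range DP [CPA26]; see [Zha26] for an analogue in convex order. For small steps they inflate $\mu^2$ by a factor of $\pi/2$, and this factor persists under composition.

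The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [MPST21]. They show that strict domination of all Rényi divergences generically implies Blackwell domination for sufficiently many independent copies. In our notation, this gives $\mu^2=nv(g)+o(n)$ for $n$ copies of one fixed $g$ with bounded privacy loss.

### 1.1 Our Contributions

**The Optimal Gaussian Parameter.** Theorem 3.1 finds the best GDP parameter of every tensor product, up to the cost of a constant number of its largest steps. It has no additive error and no assumptions on the factors. In the setting of [MPST21], it replaces $o(n)$ by $C_0v(g)$, uniformly in $g$, and removes boundedness.

**A Central Limit Theorem in the Tails.** Theorem 3.3 places the privacy profile of a symmetric product between two Gaussian profiles. In the usual scaling their squared parameters differ by $O((1+\varepsilon^2)/n)$, for $\varepsilon$ up to order $\sqrt n$.

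**Valid Guarantees from Limit Theorems.** Section 4 removes the factor $\pi/2$ for non-adaptive compositions of exponential mechanisms. It also derives from Theorem 3.1 the privacy half of the asymptotic central limit theorem of [DRS19], under the original hypotheses.

## 2 The Variance Proxy and Its Basic Properties

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $Z\sim\mathcal N(0,1)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Privacy Profiles

For $f=T(P,Q)$, write $f^{-1}=T(Q,P)$, and call $f$ *symmetric* if $f=f^{-1}$. The *privacy profile* of $f$ is
$$\delta_f(\varepsilon)=\sup_A\{Q(A)-e^\varepsilon P(A)\}=\sup_\alpha\{1-f(\alpha)-e^\varepsilon\alpha\},\qquad\varepsilon\in\mathbb R.$$
By convex duality, $f\ge g$ if and only if $\delta_f\le\delta_g$ on $\mathbb R$. Passing to complements gives
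$$\delta_f(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta_{f^{-1}}(\varepsilon). \tag{2}$$
We write $\Gamma_W$ for the profile of $G_{\sqrt W}$, and $f_{\varepsilon,\delta}$ for the trade-off function of $(\varepsilon,\delta)$-DP. Our object of study is
$$\mu(f)=\inf\{\mu\ge0:f\ge G_\mu\}\in[0,\infty].$$
The infimum is attained when it is finite.

### 2.2 The Variance Proxy

When $P$ and $Q$ are mutually absolutely continuous, put
$$L=\log\frac{dQ}{dP},\qquad M(z)=\mathbb E_Pe^{zL}=\int_0^1|f'(x)|^z\,dx,\qquad K=\log M,\qquad q(z)=\frac{z(z-1)}2.$$
Note that $K(0)=K(1)=0$ and $\delta_f(\varepsilon)=\mathbb E_P(e^L-e^\varepsilon)_+$. We write $\mathbb E_\lambda$ for expectation under the tilted law $dP_\lambda=e^{\lambda L-K(\lambda)}dP$. Under this law, $L$ has mean $K'(\lambda)$ and variance $K''(\lambda)$.

**Definition 2.1.** If $P,Q$ are mutually absolutely continuous and $M$ is finite on $\mathbb R$, let
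$$v_f(\lambda)=\frac{K(\lambda)}{q(\lambda)},\qquad v(f)=\sup_{\lambda\in\mathbb R}v_f(\lambda),$$
with $v_f$ extended continuously to $0$ and $1$. Otherwise let $v(f)=\infty$. We call $v(f)$ the *variance proxy* of $f$.

In terms of Rényi divergences, $v_f(\lambda)=2D_\lambda(Q\|P)/\lambda$ for $\lambda>0$. Thus $v(f)\le2\rho$ is the inequality defining $\rho$-zCDP [BS16], imposed in both directions and at all positive orders. Also $v_f(0)=2\,\mathrm{kl}(f)$, where $\mathrm{kl}(f)=-\mathbb E_PL$.

**Lemma 2.2.** Every trade-off function satisfies $v(f)\le\mu(f)^2$. For trade-off functions with finite variance proxy:

1. $v_{f\otimes g}=v_f+v_g$, $\ v_{f^{-1}}(\lambda)=v_f(1-\lambda)$, and $v_{G_\mu}\equiv\mu^2$.
2. $v_f(\lambda)=K''(\xi)\ge0$ for some $\xi$ in the convex hull of $\{0,1,\lambda\}$.

If $L$ takes values in an interval of length $d$, then $v(f)\le d^2/4$. In particular, $v(f_{\varepsilon,0})\le\varepsilon^2$.

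*Proof.* Part 1 follows from the definitions. For part 2, the function $K-v_f(\lambda)q$ vanishes at $0,1,\lambda$, counted with multiplicity, so Rolle's theorem applies twice. This argument also applies to bounded $L$, where $K''\le d^2/4$.

If $f\ge G_\mu$, Blackwell's theorem [DRS19, Theorem 2.10] represents $(P,Q)$ as a post-processing of the Gaussian pair. Hence $P$ and $Q$ are mutually absolutely continuous. Jensen's inequality gives $K\le\mu^2q$ outside $[0,1]$ and $K\ge\mu^2q$ inside. In both cases $v_f\le\mu^2$. ∎

## 3 Composition Theorems without Additive Error

From now on $f=f_1\otimes\cdots\otimes f_n$ is represented by product distributions. The symbols $L_i,M_i,K_i$ refer to $f_i$. Thus $L=\sum_iL_i$ is an independent sum under every $P_\lambda$.

### 3.1 The Optimal Gaussian Parameter

**Theorem 3.1.** There is a universal constant $C_0$ such that, for every $n$ and all trade-off functions $f_1,\dots,f_n$,
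$$v(f)\le\mu(f)^2\le v(f)+C_0\max_iv(f_i).$$

If some $v(f_i)$ is infinite, then so is $v(f)$, and $f$ dominates no $G_\mu$. Otherwise the adaptive composition of $f_i$-DP mechanisms is $\mu$-GDP with
$$\mu^2=\sup_\lambda\sum_iv_{f_i}(\lambda)+C_0\max_iv(f_i).$$
The supremum is taken after summation, so the bound benefits when different factors are worst at different orders. For identical factors, the theorem reads
$$n\,v(g)\le\mu(g^{\otimes n})^2\le(n+C_0)\,v(g).$$

The remainder cannot be made of smaller order, even in the scaling of the central limit theorem. The following is proved in Appendix C.

**Proposition 3.2.** For all sufficiently large odd $n$ and all $0<\varepsilon\le n^{-1/2}$,
$$\mu(f_{\varepsilon,0}^{\otimes n})^2>v(f_{\varepsilon,0}^{\otimes n})+\tfrac14v(f_{\varepsilon,0}).$$

### 3.2 A Central Limit Theorem in the Tails

Theorem 3.1 gives one parameter for the entire curve. The next theorem describes how far the Kullback–Leibler parameter remains accurate.

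**Theorem 3.3.** There is a universal constant $C_1$ with the following property. Let $f$ be symmetric with $0<v(f)<\infty$. For $\varepsilon\ge0$, set
$$\mu_0^2=2\sum_i\mathrm{kl}(f_i),\qquad \bar s^2=\Big(\frac{v(f)}{\mu_0^2}\Big)^2\max_iv(f_i),\qquad \Delta=C_1\bar s^2\Big(1+\mu_0^2+\frac{\varepsilon^2}{\mu_0^2}\Big).$$
If $\Delta\le\mu_0^2/10$, then
$$\Gamma_{\mu_0^2-\Delta}(\varepsilon)\le\delta_f(\varepsilon)\le\Gamma_{\mu_0^2+\Delta}(\varepsilon).$$

Suppose that $\mu_0\asymp1$ and $\max_iv(f_i)=O(1/n)$. Then $\Delta=O((1+\varepsilon^2)/n)$, and the theorem applies up to $\varepsilon$ of order $\sqrt n$. There $\delta_f(\varepsilon)$ is exponentially small in $n$, far below the resolution of (1).

### 3.3 Proofs of the Composition Theorems

We compare $\delta_f$ with $\Gamma_W$ at one $\varepsilon$ at a time. The relevant tilt is $\lambda_0=\varepsilon/W+\frac12$, which moves the mean of the Gaussian privacy loss to $\varepsilon$. The argument depends on whether this tilt is small compared with the reciprocal of the largest step. The first two statements below are proved in Appendix A and the third in Appendix B.

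**Lemma 3.4.** Suppose $v(f_i)\le s^2$ for all $i$, where $0<s\le1/8$. On the complex disc $|z|\le1/(4s)$ we have $|M_i(z)-1|\le1/2$ for all $i$. Moreover, $v_f$ extends analytically to this disc with $|v_f|\le48\,v(f)$.

**Proposition 3.5.** There are universal constants $\eta\in(0,1/16]$ and $B\ge1$ with the following property. Let $s,W>0$, $\ 2\le\ell\le\eta/s$, $\ 0\le\varepsilon\le W(\ell-\frac12)$, and $h=W-v_f$. Assume
$$\max_iv(f_i)\le s^2,\qquad \max_{|z|\le1/(4s)}|v_f(z)|\le100W,\qquad \min_{[0,2\ell]}|h|\le W/4.$$
If $h\ge Bs^2$ on $[0,2\ell]$, then $\delta_f(\varepsilon)\le\Gamma_W(\varepsilon)$. If $h\le-Bs^2$ on $[0,2\ell]$, then $\delta_f(\varepsilon)\ge\Gamma_W(\varepsilon)$.

**Proposition 3.6.** For this $\eta$ there is a universal constant $B'$ with the following property. Let $s>0$, $\tau\ge B's^2$, $V\ge3\tau$, $W=V+\tau$ and $\varepsilon\ge0$. Put $\lambda_0=\varepsilon/W+\frac12$ and $a=\max\{2,\lambda_0\}/\eta$. Assume
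$$\max_iv(f_i)\le s^2,\qquad a\ge1/s,\qquad\max_{[-a,a]}v_f=V,\qquad v(f)\le2V. \tag{3}$$
Then $\delta_f(\varepsilon)\le\Gamma_W(\varepsilon)$.

*Proof of Theorem 3.1.* The lower bound is in Lemma 2.2. For the upper bound, let $s^2=\max_iv(f_i)$. The cases $s=0$ and $s=\infty$ are trivial. Otherwise set
$$\tau=\max\{B,B'\}s^2,\qquad V=v(f)+3\tau,\qquad W=V+\tau.$$
We show that $\delta_f\le\Gamma_W$, which gives the theorem with $C_0=4\max\{B,B'\}$. Inverting all the factors changes neither $s$ nor $W$. By (2), it therefore suffices to treat $\varepsilon\ge0$.

Fix such an $\varepsilon$ and let $\ell=\max\{2,\varepsilon/W+\frac12\}$. Put $I=[0,2\ell]$ if $\ell\le\eta/s$, and $I=[-\ell/\eta,\ell/\eta]$ otherwise. Define
$$\tilde f=f\otimes G_{\sqrt u},\qquad u=V-\max_Iv_f\in[0,V].$$
Then $\delta_f\le\delta_{\tilde f}$, $\ \max_Iv_{\tilde f}=V$ and $v(\tilde f)\le2V$. We split $G_{\sqrt u}$ into Gaussian factors of variance proxy at most $s^2$.

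If $\ell>\eta/s$, Proposition 3.6 applies to $\tilde f$. If $\ell\le\eta/s$, Lemma 3.4 gives $|v_{\tilde f}|\le96V$ on the disc, and $\min_I(W-v_{\tilde f})=\tau\in[Bs^2,W/4]$. So Proposition 3.5 applies. In both cases $\delta_{\tilde f}(\varepsilon)\le\Gamma_W(\varepsilon)$. ∎

*Proof of Theorem 3.3.* Let $s^2=\max_iv(f_i)\le\bar s^2$, $\ W=\mu_0^2\pm\Delta$ and $\ell=2+2\varepsilon/\mu_0^2$. Then $\varepsilon\le W(\ell-\frac12)$ and
$$\bar s^2\mu_0^2\ell^2\le8\Delta/C_1\le\mu_0^2/C_1.$$
For large $C_1$ this gives $\ell\le\eta/\bar s$.

By Lemma 3.4, $|v_f-\mu_0^2|\le49v(f)$ on $|z|\le1/(4s)$. Since $v_f(0)=\mu_0^2$, the Schwarz lemma gives $|v_f|\le50\mu_0^2\le100W$ on $|z|\le1/(4\bar s)$. Cauchy's estimate then gives $|v_f''|\le C\mu_0^2\bar s^2$ on $[0,2\ell]$. By symmetry $v_f'(\frac12)=0$. Hence, for large $C_1$,
$$|v_f-\mu_0^2|\le C\mu_0^2\bar s^2\ell^2\le\Delta/2\quad\text{on }[0,2\ell].$$
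It follows that $B\bar s^2\le\Delta/2\le\pm(W-v_f)\le3\Delta/2\le W/4$ on this interval. Apply Proposition 3.5 with $\bar s$ in place of $s$, once for each sign. ∎

## 4 Applications: Valid Guarantees for Composed Mechanisms

### 4.1 Exponential Mechanisms

A mechanism is *$\varepsilon$-bounded-range* if, for each pair of neighbors, its privacy loss lies in an interval of length $\varepsilon$. The exponential mechanism is the standard example [DR19]. The bound $v\le\varepsilon^2/4$ in Lemma 2.2 is the all-orders form of its known zCDP guarantee [CR21]. Applying Theorem 3.1 to each pair of neighbors gives the following.

**Corollary 4.1.** A non-adaptive composition of $\varepsilon_i$-bounded-range mechanisms is $\mu$-GDP with
$$\mu^2=\tfrac14\Big(\sum_i\varepsilon_i^2+C_0\max_i\varepsilon_i^2\Big).$$

For small $\varepsilon_i$, converting each step first as in [CPA26] gives the leading coefficient $\pi/8$. The coefficient $1/4$ is optimal, by the central limit theorem for randomized responses with parameters $\varepsilon_i/2$.

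### 4.2 When the Limiting Parameter Is Not a Guarantee

Let $g$ be the trade-off function of the mechanism that runs $\varepsilon$-randomized response with probability $p$ and otherwise outputs a blank symbol. For this $g$,
$$M(\lambda)=1-p+p\,\frac{\cosh(\varepsilon(\lambda-\frac12))}{\cosh(\varepsilon/2)}.$$
Fix $p$ and take $\varepsilon=(pn)^{-1/2}$. The central limit theorem of [DRS19] gives $g^{\otimes n}\to G_1$ uniformly. However, evaluating $nv_g$ at $\lambda=x/\varepsilon$ gives
$$\liminf_n\mu(g^{\otimes n})^2\ge\sup_{x>0}\frac{2\log(1-p+p\cosh x)}{px^2}.$$
The right side exceeds $1$ for $p<1/3$, by Taylor expansion at $0$. It is unbounded as $p\to0$, as one sees at $x=\log(2/p)$. So the supremum in Theorem 3.1 cannot be replaced by the limiting parameter.

### 4.3 Factors with Infinite Variance Proxy

Theorem 3.1 also gives guarantees for symmetric factors with no moment assumption at all. Let $U_i$ be independent and uniform on $[0,1]$, and let $\xi_i=\big|\log|f_i'(U_i)|\big|\in[0,\infty]$.

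**Corollary 4.2.** For symmetric $f_1,\dots,f_n$ and every $\mu>0$,
$$f\ge G_\mu\otimes f_{0,p},\qquad p=\mathbb P\Big[\sum_i\xi_i^2+C_0\max_i\xi_i^2>\mu^2\Big].$$

*Proof.* Allow the log-likelihood ratio $L_i$ to be $\pm\infty$. By symmetry, $|L_i|$ has the law of $\xi_i$ under both hypotheses. Given $|L_i|=\xi$, its sign has trade-off function $f_{\xi,0}$, where $f_{\infty,0}\equiv0$. Thus $\delta_f$ is the expected profile of $\bigotimes_if_{\xi_i,0}$. Theorem 3.1 bounds this by $p+(1-p)\Gamma_{\mu^2}$, which is the profile of $G_\mu\otimes f_{0,p}$. ∎

The asymptotic theorem [DRS19, Theorem 3.5] assumes that $\sum_i\mathbb E\xi_i^2\to s_\infty^2$ and $\sum_i\mathbb E\xi_i^3\to0$. Its limit is $G_{s_\infty}$ by [PMK25]. Under these assumptions $\max_i\xi_i\to0$ in probability, and truncation at $1$ shows that $\sum_i\xi_i^2\to s_\infty^2$ in probability. Hence $p\to0$ for every $\mu>s_\infty$, and Corollary 4.2 recovers $\liminf_n f\ge G_{s_\infty}$.

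## 5 Discussion

The best GDP parameter of a tensor product is a one-dimensional supremum of a sum, up to a constant number of steps. The parameter of the central limit theorem corresponds to the value of that sum at a single point.

Two limitations remain. First, we have not evaluated $C_0$ or $C_1$, and our proofs would give large values. Numerical use of the upper bounds requires better constants, and the best $C_0$ is unknown. Second, Theorem 3.3 assumes a finite variance proxy, which is stronger than the third-moment condition behind (1). It would be useful to have a version that involves only a bounded range of Rényi orders.

## References

[AGA+23] W. Alghamdi, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar. The saddle-point method in differential privacy. ICML, 2023.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

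[CPA26] Y.-W. Chen, A. Pandey, J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218.

[CR21] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. ALT, 2021.

[DR19] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.

[DRS19] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. arXiv:1905.02383.

[Ess68] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9, 1968.

[GKK+25] J. F. Gomez, B. Kulynych, G. Kaissis, F. P. Calmon, J. Hayes, B. Balle, A. Honkela. Gaussian DP for reporting differential privacy guarantees in machine learning. arXiv:2503.10945.

[LSKJ22] Y. Liu, K. Sun, L. Kong, B. Jiang. Identification, amplification and measurement: a bridge to Gaussian differential privacy. arXiv:2210.09269.

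[MPST21] X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica 89, 2021.

[PMK25] A. Pandey, A. Maleki, S. Kulkarni. Infinitely divisible privacy and beyond I: resolution of the $s^2=2k$ conjecture. arXiv:2512.00734.

[She10] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82, 2010.

[TKRH26] L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756.

[WGZ+22] H. Wang, S. Gao, H. Zhang, M. Shen, W. J. Su, J. Wu. Edgeworth accountant: an analytical approach to differential privacy composition. arXiv:2206.04236.

[ZDLS20] Q. Zheng, J. Dong, Q. Long, W. J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. arXiv:2003.04493.

[Zha26] Y. Zhang. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.

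[ZS13] A. M. Zubkov, A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. 57, 2013.

## Appendix A Proofs of Lemma 3.4 and Proposition 3.5

*Proof of Lemma 3.4.* Put $R=1/s$, $\ R_0=R/4\ge2$, and $w_i=v_{f_i}(0)+v_{f_i}(R)+v_{f_i}(-R)$. Then $w_i\le3s^2$ and $\sum_iw_i\le3v(f)$. Since $0\le K_i(\pm R)\le R^2v_{f_i}(\pm R)\le1$,
$$\mathbb E_P\cosh(RL_i)-1\le R^2\big(v_{f_i}(R)+v_{f_i}(-R)\big).$$
For $|z|\le R$ and real $x$, comparison of power series gives
$$|e^{zx}-1-zx|\le(|z|/R)^2(e^{R|x|}-1-R|x|)\le2(|z|/R)^2(\cosh Rx-1).$$
Also $\mathbb E_PL_i=-v_{f_i}(0)/2$. Hence $|M_i(z)-1|\le2R_0^2w_i\le3/8$ for $|z|\le R_0$.

The principal logarithms of the $M_i$ are therefore analytic on this disc, and their sum satisfies $|K|\le12R_0^2v(f)$. The quotient $K/q$ is analytic because $K(0)=K(1)=0$. On the boundary $|q|\ge R_0^2/4$, so the maximum principle finishes the proof. ∎

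The next proof uses the contour integral that underlies saddle-point accounting [AGA+23], and bounds high frequencies in the manner of [Ess68]. The main step is to interpolate between $K$ and $Wq$. This cancels the poles of the integrand and leaves the factor $h$, whose sign is known.

*Proof of Proposition 3.5.* The hypotheses imply $W\ge4Bs^2$. No constant $C$ or $O(\cdot)$ below depends on $\eta$ or $B$.

**Step 1: saddle points.** By Cauchy's estimates, $|h^{(k)}|\le CWs^k$ for $k=1,2,3$ on $|z|\le1/(8s)$. Let $\kappa\le1/8$ and require $\eta\le\kappa/40$. On $|z|\le\kappa/s$ we have $|h|\le W/4+C\kappa W$, $\ |q'|\le2\kappa/s$ and $|q|\le\kappa^2/s^2$. We can thus fix a universal $\kappa$ so that, on this disc,
$$|h|\le W/2,\qquad|(qh)''|\le W/2,\qquad|(qh)'''|\le CWs.$$
Set $\omega=\kappa/(2s)\ge20\ell$. For $t\in[0,1]$, define
$$\psi_t(z)=Wq(z)-t\,q(z)h(z)-(z-1)\varepsilon.$$
Then $\psi_1(z)=K(z)-(z-1)\varepsilon$, and $|\psi_t''-W|\le W/2$ on the disc.

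By Rolle's theorem, $\psi_t'=-\varepsilon$ somewhere in $(0,1)$. Hence $\psi_t'(2\ell)\ge-\varepsilon+W(\ell-\frac12)\ge0$, and $\psi_t'$ has a unique zero $\lambda_t\in[0,2\ell]$. Write $E_t=\psi_t(\lambda_t)$. For $x\in[0,2\ell]$ and $|y|\le\omega$, Taylor's formula gives
$$\psi_t(x)\le E_t+\frac{W\omega^2}{100},\qquad -\frac{3Wy^2}4\le\operatorname{Re}\psi_t(x+iy)-\psi_t(x)\le-\frac{Wy^2}4. \tag{4}$$

**Step 2: inversion and high frequencies.** For $\lambda>1$, the residue theorem gives
$$(e^x-e^\varepsilon)_+=\frac1{2\pi i}\int_{\lambda+i\mathbb R}\frac{e^{zx-(z-1)\varepsilon}}{2q(z)}\,dz.$$
Taking expectations,
$$4\pi\big(\Gamma_W(\varepsilon)-\delta_f(\varepsilon)\big)=\int_{\mathbb R}\frac{e^{Wq(z)}-M(z)}{q(z)}\,e^{-(z-1)\varepsilon}\,dy,\qquad z=\lambda+iy. \tag{5}$$
This integrand is entire and decays like $y^{-2}$ in vertical strips. We may therefore take $\lambda=\lambda_1$.

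We claim that the range $|y|>\omega$ contributes at most
$$Cs^2W^{-1/2}(e^{E_0}+e^{E_1}) \tag{6}$$
in absolute value. Note that $|q(z)|\ge y^2/2$. For the Gaussian term, $|e^{\psi_0(z)}|=e^{\psi_0(\lambda_1)-Wy^2/2}\le e^{E_0-Wy^2/4}$ in this range, which suffices.

For the other term, $|M(z)e^{-(z-1)\varepsilon}|=e^{E_1}\prod_j|\chi_j(y)|$, where $\chi_j(y)=M_j(\lambda_1+iy)/M_j(\lambda_1)$ is a characteristic function. We have
$$\prod_j|\chi_j(y)|\le\Theta(y):=\exp\Big(-\frac12\sum_j\big(1-|\chi_j(y)|^2\big)\Big).$$
For $|y|\le\omega$, Lemma 3.4 gives $|\chi_j|\ge1/3$. Since $\log(1/x)\le3(1-x^2)$ on $[1/3,1]$, (4) gives $\Theta\le\prod_j|\chi_j|^{1/6}\le e^{-Wy^2/24}$ there.

The function $\Theta$ is a compound Poisson characteristic function, and the triangle function $(1-|y|/\omega)_+$ has a nonnegative Fourier transform. Thus, for every $y_0$,
$$\int\Theta(y)\Big(1-\frac{|y-y_0|}\omega\Big)_+dy\le\int\Theta(y)\Big(1-\frac{|y|}\omega\Big)_+dy\le CW^{-1/2}.$$
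So $\Theta$ has integral at most $CW^{-1/2}$ over every interval of length $\omega$. Summing over such intervals gives $\int_{|y|>\omega}\Theta(y)y^{-2}dy\le C\omega^{-2}W^{-1/2}$. This proves (6).

**Step 3: low frequencies.** Since $e^{\psi_0}-e^{\psi_1}=\int_0^1qhe^{\psi_t}dt$, the range $|y|\le\omega$ contributes $\int_0^1J_t\,dt$ to (5), where
$$J_t=\int_{-\omega}^\omega(he^{\psi_t})(\lambda_1+iy)\,dy.$$
Move this segment to real part $\lambda_t$. By (4), the two horizontal segments contribute at most
$$\omega We^{E_t-W\omega^2/5}\le Cs^2W^{-1/2}e^{E_t}.$$

On the new segment, let $\zeta(y)=e^{\psi_t(\lambda_t+iy)-E_t}$. Its modulus lies between $e^{-3Wy^2/4}$ and $e^{-Wy^2/4}$. Its phase is $O(Ws|y|^3)$, because $\psi_t'(\lambda_t)=0$ and $\psi_t''(\lambda_t)$ is real. Therefore
$$c_t:=\sqrt W\int_{-\omega}^\omega\operatorname{Re}\zeta(y)\,dy\ge\int_{-\omega\sqrt W}^{\omega\sqrt W}e^{-3u^2/4}du-\frac{Cs^2}W\ge1$$
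for large $B$. Next, $h(\lambda_t+iy)=h(\lambda_t)+iyh'(\lambda_t)+O(Ws^2y^2)$, with $h'(\lambda_t)=O(Ws)$ real. Hence
$$\operatorname{Re}\big[h(\lambda_t+iy)\zeta(y)\big]=h(\lambda_t)\operatorname{Re}\zeta(y)+O\big((W^2s^2y^4+Ws^2y^2)e^{-Wy^2/4}\big).$$
The imaginary part is odd in $y$. Integrating, we obtain
$$J_t=W^{-1/2}e^{E_t}\big(c_th(\lambda_t)+O(s^2)\big). \tag{7}$$

**Step 4: the sign.** By (5), (6) and (7),
$$4\pi\sqrt W\big(\Gamma_W(\varepsilon)-\delta_f(\varepsilon)\big)=\int_0^1c_th(\lambda_t)e^{E_t}dt+O\big(s^2\max_te^{E_t}\big).$$
The integral has the sign of $h$, and its absolute value is at least $A:=\int_0^1|h(\lambda_t)|e^{E_t}dt$.

By the implicit function theorem $E_t$ is continuously differentiable, with $E_t'=-q(\lambda_t)h(\lambda_t)$. Since $|q(\lambda_t)|\le2\ell^2$ and $|h(\lambda_t)|\ge Bs^2$,
$$s^2\max_te^{E_t}\le s^2\int_0^1(1+|E_t'|)e^{E_t}dt\le(B^{-1}+2\eta^2)A.$$
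For small $\eta$ and large $B$, the error term is at most $A/2$. Both assertions follow. ∎

## Appendix B Proof of Proposition 3.6

We combine Cramér's method of tilting with the Berry–Esseen theorem [She10], in the following form. Let $X=\sum_iX_i$ be a sum of independent centered variables with variance $\sigma^2>0$ and $\sum_i\mathbb E|X_i|^3\le b\sigma^2$. Then the distribution functions of $X$ and $\sigma Z$ differ by at most $b/\sigma$. Integrating by parts, every function $g$ of finite total variation $\|g\|_{\mathrm{var}}$ satisfies
$$|\mathbb Eg(X)-\mathbb Eg(\sigma Z)|\le\|g\|_{\mathrm{var}}\,b/\sigma. \tag{8}$$

The first lemma supplies the required moments under every relevant tilt.

**Lemma B.1.** Assume (3), with $a\ge2$ and $V>0$, and put $D=s^2a^2\ge1$. There is a universal $C$ such that, for $b=Cs^2a$ and all $|\lambda|\le a$,
$$K''(\lambda)\ge e^{-CD}V,\qquad\sum_i\mathbb E_\lambda|L_i-\mathbb E_\lambda L_i|^k\le b^{k-2}K''(\lambda)\quad(k=3,4).$$
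In particular, $|K'''|\le bK''$ on $[-a,a]$.

*Proof.* On $[-5a,5a]$ we have $|K_i|\le15D$ and $|K|\le30Va^2$. Let $L_i'$ be an independent copy of $L_i$, and let $Y_i=L_i-L_i'$. For $|\lambda|\le3a$,
$$\mathbb E_\lambda\cosh(2aY_i)=e^{d_i},\qquad d_i=K_i(\lambda+2a)+K_i(\lambda-2a)-2K_i(\lambda).$$
Here $0\le d_i\le60D$ and $\sum_id_i\le120Va^2$. Using $x^2e^{|x|}\le2(\cosh2x-1)$ and $e^{d}-1\le de^{d}$, we get
$$2K''(\lambda)\le\sum_i\mathbb E_\lambda\big[Y_i^2e^{a|Y_i|}\big]\le e^{CD}V\qquad(|\lambda|\le3a). \tag{9}$$

The function
$$H(\lambda)=\tfrac12\sum_i\mathbb E_0\big[Y_i^2e^{\lambda(L_i+L_i')}\big]=\sum_iM_i(\lambda)^2K_i''(\lambda)$$
is within a factor $e^{30D}$ of $K''$ on $[-3a,3a]$. By Lemma 2.2, $K''(\xi)=V$ for some $\xi\in[-a,a]$. For $|\lambda|\le a$, Cauchy–Schwarz gives $H(\xi)^2\le H(\lambda)H(2\xi-\lambda)$. Together with (9), this proves $K''(\lambda)\ge e^{-CD}V$.

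Now consider the probability measure $\nu(\cdot)=\sum_i\mathbb E_\lambda[Y_i^2;\,Y_i\in\cdot\,]/(2K''(\lambda))$. We have shown that $\int e^{a|y|}d\nu\le e^{CD}$. Thus $\nu(a|y|>CD+x)\le e^{-x}$ for $x\ge0$, and so $\int y^2d\nu\le CD^2/a^2$. By Jensen's inequality,
$$\sum_i\mathbb E_\lambda|L_i-\mathbb E_\lambda L_i|^4\le\sum_i\mathbb E_\lambda Y_i^4\le C(D/a)^2K''(\lambda).$$
This is the case $k=4$. Cauchy–Schwarz gives the case $k=3$. ∎

The second lemma shows that shifting the threshold by $O(b)$ absorbs the entire normal approximation error. It will lead to a tail bound of the type proved for the binomial law in [ZS13]. For $u\ge0$, let
$$\Psi(u)=e^{u^2/2}\bar\Phi(u)=\mathbb E[e^{-uZ};Z>0].$$

**Lemma B.2.** Let $X$ be centered with variance $\sigma^2>0$. Suppose that it satisfies (8) and $\mathbb EX^4\le3\sigma^4+b^2\sigma^2$. Let $\theta\ge0$ and $e^{-b\theta}\theta\sigma\le r\le e^{b\theta}\theta\sigma$. Then, for all $w\ge0$,
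$$\mathbb E[e^{-\theta X};X>70b+w]\le e^{-\theta w}\Psi(r),\qquad\mathbb E[e^{\theta X};X\le70b]\ge\Psi(r).$$

*Proof.* Put $u=\theta\sigma$. The function $\Psi$ is decreasing, and $x\Psi(x)=\int_0^\infty e^{-t}\phi(t/x)dt$ is increasing. Hence $e^{-b\theta}\Psi(u)\le\Psi(r)\le e^{b\theta}\Psi(u)$.

*Case $\sigma\ge20b$.* It suffices to prove both claims with $y=20b$ in place of $70b$. Note that
$$\mathbb P[y/2<\sigma Z\le y]\ge10\phi(1)b/\sigma\ge2b/\sigma. \tag{10}$$
By (8), (10) and the monotonicity of $\phi$ on $[0,\infty)$,
$$\begin{aligned}\mathbb E[e^{-\theta X};X>y+w]&\le e^{-\theta w}\big(\mathbb E[e^{-uZ};\sigma Z>y]+2e^{-\theta y}b/\sigma\big)\\&\le e^{-\theta w}\,\mathbb E[e^{-uZ};\sigma Z>y/2]\le e^{-\theta(w+10b)}\Psi(u).\end{aligned}$$
This gives the first claim.

For the second, apply (8) to $g(x)=e^{\theta\min\{x,y/2\}}\mathbf 1_{x\le y}$ and use (10). With $d=y/(2\sigma)\le1/2$,
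$$\mathbb E[e^{\theta X};X\le y]\ge\mathbb Eg(X)\ge\mathbb E[e^{uZ};Z\le d]=e^{u^2/2}\bar\Phi(u-d).$$
The hazard rate $\phi/\bar\Phi$ is increasing, exceeds its argument, and exceeds $1/2$ at $-1/2$. On $[u-\frac12,u]$ it is therefore at least $\max\{u-\frac12,\frac12\}\ge u/2$. So the right side is at least $e^{ud/2}\Psi(u)=e^{5b\theta}\Psi(u)$.

*Case $\sigma<20b$.* Put $y=70b$. Then $\mathbb P[X>y]\le\sigma^2/y^2\le4/49$ and $\mathbb EX^4\le\sigma^2y^2/4$. Jensen's inequality gives $\Psi(u)\ge\frac12e^{-u}$, so $\Psi(r)\ge\frac12e^{-21b\theta}$. The first claim follows.

For the second claim it suffices to obtain the lower bound $1/2$. The fourth moment bound gives
$$\mathbb E[X;X\le y]\ge-\frac{\sigma^2}{4y},\qquad\mathbb E[X^2;|X|\le y]\ge\frac{3\sigma^2}4.$$
If $\theta y\le1$, the inequality $e^x\ge1+x$ gives the lower bound $1-\frac54\sigma^2/y^2>\frac12$. If $\theta y>1$, use $e^x\ge1+x+\frac13\min\{x^2,|x|\}$. On $\{|X|\le y\}$ we have $\min\{\theta^2X^2,\theta|X|\}\ge\theta X^2/y$. Therefore
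$$\mathbb E[e^{\theta X};X\le y]\ge1-\frac4{49}-\frac{\theta\sigma^2}{4y}+\frac{\theta\sigma^2}{4y}>\frac12.\qquad∎$$

*Proof of Proposition 3.6.* Let $D$ and $b$ be as in Lemma B.1.

**Case 1: $\lambda_0\ge2$.** Write $\lambda=\lambda_0$, so that $D=s^2\lambda^2/\eta^2$. Let $k(x)=e^{-\lambda x}(e^x-1)_+$. Tilting gives
$$\delta_f(\varepsilon)=e^{K(\lambda)-(\lambda-1)\varepsilon}\,\mathbb E_\lambda k(L-\varepsilon),\qquad\Gamma_W(\varepsilon)=e^{Wq(\lambda)-(\lambda-1)\varepsilon}\,\mathbb Ek(\sqrt WZ).$$
The function $k$ is unimodal, and $xe^{-\lambda x}\le k(x)\le xe^{-\lambda x/2}$ for $x\ge0$. Thus $\int k\le4/\lambda^2$ and $\|k\|_{\mathrm{var}}\le2/\lambda$. Since $b\lambda\le CD$ and $V\ge3W/4$, (8) and Lemma B.1 give
$$\mathbb E_\lambda k(L-\varepsilon)\le\frac{4+2b\lambda}{\lambda^2\sqrt{K''(\lambda)}}\le\frac{e^{CD}}{\lambda^2\sqrt W}.$$
For large $B'$ we have $\lambda^2W\ge\eta^2B'\ge1$. Integrating over $[0,1/\lambda]$ then gives $\mathbb Ek(\sqrt WZ)\ge c/(\lambda^2\sqrt W)$. Finally, $K(\lambda)\le Vq(\lambda)$ and $q(\lambda)\ge\lambda^2/4$. Therefore
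$$\frac{\delta_f(\varepsilon)}{\Gamma_W(\varepsilon)}\le\exp\Big(\frac{Cs^2\lambda^2}{\eta^2}-\frac{\tau\lambda^2}4\Big)\le1$$
for large $B'$.

**Case 2: $\lambda_0<2$.** Now $a=2/\eta$, $\ s\ge\eta/2$, and $\varepsilon\le3W/2\le2V$. For large $B'$ we have $V\ge12$. Put $y=70b$ and $\rho_V(m)=(m-V/2)/\sqrt V$. We first prove
$$Q[L>m+y]\le\bar\Phi(\rho_V(m))\qquad(0\le m\le2V). \tag{11}$$

Let $m'=\min\{m,K'(a)\}\ge0$. Since $K'(0)\le0$, there is $\lambda\in[0,a]$ with $K'(\lambda)=m'$, and $\lambda=a$ if $m'<m$. Let $r$ have the sign of $\lambda-1$ and satisfy
$$\frac{r^2}2=(\lambda-1)m'-K(\lambda)=\sup_x\{(x-1)m'-K(x)\}=\int_1^\lambda(x-1)K''(x)\,dx.$$
Put $\theta=|\lambda-1|$, $\ \sigma^2=K''(\lambda)$ and $X=L-m'$. Because $|K'''|\le bK''$, the integral formula gives $e^{-b\theta}\theta\sigma\le|r|\le e^{b\theta}\theta\sigma$. Moreover,
$$dQ/dP_\lambda=e^{-r^2/2}e^{-(\lambda-1)X}.$$
By Lemma B.1, we may apply Lemma B.2 to $X$ under $P_\lambda$. Use its first inequality with $w=m-m'$ if $\lambda\ge1$, and its second if $\lambda<1$. In both cases,
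$$Q[L>m+y]\le e^{-(a-1)(m-m')}\,\bar\Phi(r). \tag{12}$$

We claim that $r\ge\rho_V(m')$. The function $(x-1)m'-Vq(x)$ has maximum $\rho_V(m')^2/2$, attained at $x_*=m'/V+\frac12\le\frac52$.

- If $\lambda\ge1$ and $m'\le V/2$, then $r\ge0\ge\rho_V(m')$.
- If $\lambda\ge1$ and $m'>V/2$, then $x_*\in[1,a]$ and $K(x_*)\le Vq(x_*)$. So $r^2\ge\rho_V(m')^2$, and $r\ge0$.
- If $\lambda<1$, then $m'\le K'(1)=v_f(1)/2\le V/2$, so both numbers are nonpositive. Since $K(\lambda)\ge Vq(\lambda)$, we have $r^2\le\rho_V(m')^2$.

The normal hazard rate at $x$ is at most $1+x_+$. Hence $-(\log\bar\Phi\circ\rho_V)'\le V^{-1/2}+\frac32\le a-1$ on $[0,2V]$. Together with (12) and the claim, this proves (11).

Next we use $1-\delta_f(\varepsilon)=\mathbb E_Q\min\{1,e^{\varepsilon-L}\}$. If $\varepsilon\ge y$, then (11) bounds this below by $\Phi(\rho_V(\varepsilon-y))$. If $\varepsilon<y$, it is at least
$$e^{\varepsilon-y}\,\Phi(\rho_V(0))\ge\Phi(\rho_V(2\varepsilon-2y)),$$
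because $(\log\Phi\circ\rho_V)'\ge1/2$ on $(-\infty,0]$. In either case,
$$1-\delta_f(\varepsilon)\ge\Phi(\rho_V(\varepsilon-2y)). \tag{13}$$

For the Gaussian profile we claim that
$$1-\Gamma_W(\varepsilon)\le\Phi(\rho_W(\varepsilon+4)). \tag{14}$$
Let $x=\rho_W(\varepsilon)$. If $x\ge0$, write $\Gamma_W(\varepsilon)=\mathbb E\bar\Phi(x+\mathcal E/\sqrt W)$ with $\mathcal E$ standard exponential. Then (14) follows from the convexity of $\bar\Phi$ on $[0,\infty)$. If $x<0$, then
$$1-\Gamma_W(\varepsilon)=\Phi(x)+e^\varepsilon\bar\Phi(x+\sqrt W)\le\Phi(x)+\frac{2\phi(x)}{\sqrt W}\le\Phi\Big(x+\frac4{\sqrt W}\Big).$$
The first inequality uses $e^\varepsilon\phi(x+\sqrt W)=\phi(x)$ and $x+\sqrt W\ge\sqrt W/2$. The second uses $\phi(x+t)\ge e^{-8/W}\phi(x)\ge\phi(x)/2$ for $0\le t\le4/\sqrt W$. This proves (14).

Finally, since $W\le4V/3$,
$$\rho_V(\varepsilon-2y)-\rho_W(\varepsilon+4)\ge\frac{\sqrt W-\sqrt V}2-\frac{2y+4}{\sqrt V}\ge\frac{\tau/5-2y-4}{\sqrt V}.$$
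Here $y\le Cs^2/\eta$ and $4\le16s^2/\eta^2$, so the right side is nonnegative for large $B'$. Combining (13) and (14) completes the proof. ∎

## Appendix C Proof of Proposition 3.2

The function $f_{\varepsilon,0}^{\otimes n}$ is the trade-off function of two binomial laws with success probabilities $(1\pm\tanh(\varepsilon/2))/2$. For odd $n$, the majority test attains their total variation distance. Differentiating the binomial tail in the success probability gives
$$\delta_{f_{\varepsilon,0}^{\otimes n}}(0)=c_n\int_0^{\varepsilon/2}(\cosh x)^{-(n+1)}dx,\qquad c_n=\frac n{2^{n-1}}\binom{n-1}{(n-1)/2}.$$
By Stirling's formula, $c_n^2=\frac2\pi(n+\frac12+o(1))$. For $N=n+\frac14$,
$$\Gamma_{N\varepsilon^2}(0)=\sqrt{2N/\pi}\int_0^{\varepsilon/2}e^{-Nx^2/2}dx.$$
Since $\cosh x\le e^{x^2/2}$ and $\varepsilon^2\le1/n$, the ratio of the first quantity to the second is at least
$$\sqrt{\frac{n+\frac12+o(1)}{n+\frac14}}\;e^{-3/(32n)}=1+\frac1{32n}+o(1/n).$$
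This exceeds $1$ for large $n$, so $\mu(f_{\varepsilon,0}^{\otimes n})^2>(n+\frac14)\varepsilon^2$. The proposition follows because $v(f_{\varepsilon,0})\le\varepsilon^2$. ∎
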